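\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathbf{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Norm Bounds for All Submatrices of a\\ Random Matrix with a Latin Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the norms of all submatrices of a strongly dependent random matrix at
once. Fill an $M\times N$ matrix with independent centered subgaussian
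variables of unit scale, repeating each variable in any way that does not put
it twice in a row or a column. For $K\leq m$, the largest operator norm of an
$m\times K$ submatrix has expectation at most
\[
 C\big(\sqrt{m\log(eM/m)}+\sqrt{K\log(eK)\log(eN/K)}\big),
\]
where $C$ is universal. The first term is needed even for independent entries.
When $M=N=2^h$, the addition table of $\mathbb F_2^h$ attains the whole bound,
up to a constant, for all $K\leq m$. It follows that one draw of a random
circulant matrix satisfies an upper restricted isometry bound on all row sets
simultaneously. For an arbitrary centered $N\times N$ Gaussian matrix whose
rows and columns have covariance at most the identity, we prove the same bound
with an extra term $C\sqrt K\log^2(eK)$. The proof replaces Maurey's empirical
average by a denoised estimator and chains along a sequence of posterior
distributions.
\end{abstract}

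\section{Introduction}

The restricted isometry property (RIP) of Cand\`es and Tao~\cite{ct05} is a
statement about all submatrices formed from $K$ columns of a given matrix. If
the entries are independent and subgaussian, its upper half is uniform in the
rows as well. For $K\leq m$, a union bound shows that every $m\times K$
submatrix of such an $N\times N$ matrix has norm $O(\sqrt{m\log(eN/m)})$. We
ask how much independence this conclusion needs.

The Gaussian circulant matrix $C_g$, defined by $C_gx=g*x$ with
$g\sim\mathcal N(0,I_N)$, is a basic example with little independence. For a
set $\Omega$ of $m$ rows chosen in advance,
Krahmer--Mendelson--Rauhut~\cite{kmr14} proved RIP with
$m\gtrsim K\log^2(eK)\log^2(2N)$ at constant distortion. Song~\cite{song26}
reduced one factor $\log(2N)$ to $\log(em)$ by using Schatten moments in place
of the Fourier transform. He points out that the theorem does not give one $g$
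that works for every $\Omega$. A union bound cannot supply this: the failure
probability is $e^{-cm/K}$, and there are $\binom Nm$ row sets.

We prove an upper bound that holds for all row sets together, and we find that
it needs no group structure. If no random variable is repeated within a row or
a column, then every $m\times K$ submatrix of an $N\times N$ matrix has norm
\[
 O\big(\sqrt{m\log(eN/m)}+\sqrt{K\log(eK)\log(eN/K)}\big).
\]
Neither term can be improved within this class of matrices.

Song's argument gains because its matrices have only $m$ rows. Here the rows
are selected after the matrix is seen, so the sampling error in Maurey's method
must be handled on all $N$ of them. We do not bound the operator norm of this
error. We smoothly remove the small singular values of the empirical matrix and
control the result one column at a time, which costs only $\sqrt{\log(eK)}$.
Two further steps avoid the losses from summing over scales. All scales share a
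single relative entropy budget, and a resampling argument removes the remaining
loss in the term that involves $m$.

\subsection{Our results}

\begin{definition}[Restricted norm]
For $G\in\R^{M\times N}$, $1\leq m\leq M$ and $1\leq K\leq N$, set
\[
 \|G\|_{m,K}:=\max_{\Omega\subset[M],\,|\Omega|=m}\
 \max_{S\subset[N],\,|S|=K}\|G_{\Omega,S}\|_{\op}.
\]
\end{definition}

\begin{definition}[Latin random matrix]
A map $c:[M]\times[N]\to[d]$ is a \emph{Latin pattern} if it is injective on
every row and every column. Let $\xi_1,\ldots,\xi_d$ be independent centered
random variables with $\Pr[|\xi_a|>t]\leq2e^{-t^2/2}$ for all $t>0$, and fix
numbers $b_{ji}\in[-1,1]$. We call $G_{ji}:=b_{ji}\xi_{c(j,i)}$ a
\emph{Latin random matrix}.
\end{definition}

Examples include circulant, Toeplitz and Hankel matrices, random convolutions
on any finite group, matrices patterned on any Latin square, and matrices with
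independent entries. The class is closed under transposition, so the
assumption $K\leq m$ below loses nothing.

\begin{theorem}[Main result, Latin patterns]
\label{thm:latin}
Let $G$ be an $M\times N$ Latin random matrix, let $1\leq K\leq m\leq M$ with
$K\leq N$, and put
\[
 \mathcal B:=\sqrt{m\log(eM/m)}+\sqrt{K\log(eK)\log(eN/K)}.
\]
Then $\E\|G\|_{m,K}\leq C\mathcal B$ for a universal constant $C$. For every
$\eta\in(0,1)$, with probability at least $1-\eta$,
\[
 \|G\|_{m,K}\leq C\big(\mathcal B+\sqrt{K\log(2/\eta)}\big).
\]
\end{theorem}

\begin{proposition}[Sharpness]
\label{prop:lower}
Let $M=N=2^h$ and $G_{ji}=g_{i+j}$ for $i,j\in\mathbb F_2^h$, where $g$ is a
standard Gaussian vector. Then $\E\|G\|_{m,K}\geq c\mathcal B$ for all
$1\leq K\leq m\leq N$, with $c>0$ universal.
\end{proposition}

For Gaussian entries the pattern can be dropped too.

\begin{theorem}[Arbitrary Gaussian dependence]
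\label{thm:gauss}
Let $G$ be an $N\times N$ matrix with centered, jointly Gaussian entries.
Suppose that each row and each column has covariance $\preceq I_N$. For
$1\leq K\leq m\leq N$, both conclusions of Theorem~\ref{thm:latin} hold with
$\mathcal B$ replaced by
\[
 \mathcal B+\sqrt K\min\big\{\log^2(eK),\sqrt{\log(eN)\log(eN/K)}\big\}.
\]
\end{theorem}

The extra term is $O(\mathcal B)$ if $\log^3(eK)\leq\log N$, if
$K\geq N^\alpha$ for a fixed $\alpha>0$, or if $m\geq K\log^4(eK)$. In these
ranges Theorem~\ref{thm:gauss} matches Proposition~\ref{prop:lower}. Elsewhere
the gap is a factor $O(\sqrt{\log(eK)})$, and we do not know whether the extra
term is needed.

\paragraph{One draw for all row sets.}
Let $R_\Omega$ restrict a vector to $\Omega\subset\mathbb Z_N$, and write
$A_\Omega:=|\Omega|^{-1/2}R_\Omega C_g$. Let $\delta_K(A)$ be the supremum of
$|\|Ax\|_2^2-1|$ over $K$-sparse unit vectors $x$.

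\begin{corollary}
\label{cor:circ}
Each of the following holds with probability at least $1-1/N$.
\begin{enumerate}
\item[(i)] For all $K\leq m\leq N$, all $\Omega$ of size $m$ and all
$K$-sparse unit vectors $x$,
\[
 \|A_\Omega x\|_2^2\leq C\log(eN/m)+C\tfrac Km\log(eK)\log(eN/K).
\]
\item[(ii)] Fix $\Omega$ of size $m\geq K$ and $0<\epsilon\leq1/2$. For all
$\Omega'\subset\Omega$ with $|\Omega'|\geq(1-\epsilon)m$,
\[
 \delta_K(A_{\Omega'})\leq2\delta_K(A_\Omega)+C\epsilon\log(e/\epsilon)
 +C\tfrac Km\log(eK)\log(eN/K).
\]
\end{enumerate}
\end{corollary}

The term $\log(eN/m)$ in (i) is already present for $K=1$. By (ii), the RIP
proved in~\cite{kmr14,song26} survives the deletion of a small constant
fraction of the rows by an adversary who knows $g$. We do not claim a lower
isometry bound for all $\Omega$, or that the factor $\log(eK)$ is needed for
the cyclic group. The largest coordinates of $g*x$ were also studied by
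Mendelson--Rauhut--Ward~\cite{mrw18} in their work on random row sets.

\paragraph{Random Cayley and entangled graphs.}
Color the edges of the complete graph on $N$ vertices so that each color class
has maximum degree at most $\Delta$, and keep each color independently with
probability $p$. This is the random entangled graph of
Conlon--Fox--Pham--Yepremyan~\cite{cfpy24}. Random Cayley graphs are examples
with $\Delta=2$. Let $e(X,Y)$ count the pairs in $X\times Y$ that are edges.

\begin{corollary}
\label{cor:graph}
With probability at least $1-1/N$, all nonempty vertex sets $X,Y$ with
$K=|X|\leq|Y|=m$ satisfy
\[
 \Big|\frac{e(X,Y)}{Km}-p\Big|\leq C\Delta\Big(\sqrt{\frac{\log(eN/m)}K}
 +\sqrt{\frac{\log(eK)\log(eN/K)}m}\Big).
\]
\end{corollary}

For fixed $p$ and $\Delta$, \cite[Theorem~1.3]{cfpy24} bounds the clique number
by $O(\log N\log\log N)$, which is tight by an example of Green~\cite{gre05}.
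Corollary~\ref{cor:graph} contains that theorem. It shows that every fixed
deviation from density $p$ disappears at the same scale, and it gives a rate at
every larger scale. For Cayley sum graphs of abelian groups,
Konyagin--Shkredov~\cite{ks18} obtained density $1/2+o(1)$ when
$K\gg\log N(\log\log N)^2$ and $m\gg\log N(\log\log N)^{10}$. The recent
preprint~\cite{abel26} proves sharper edge distribution results for abelian
groups, and we claim no priority for that case. Corollary~\ref{cor:graph} does
not address the optimal dependence on small $p$, for which see~\cite{ap25}.

\paragraph{Related techniques.}
Lemma~\ref{lem:denoise}(a) rests on the observation of~\cite{song26} that the
Maurey step should pay only for the small side of a matrix. Sharing a convex
potential among scales is familiar from generic chaining~\cite{tal14,vh18}, and
entropic descent is applied to Fourier RIP in~\cite{bik26}. Our stability
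condition is a strong data processing inequality~\cite{ag76}, which we obtain
by conditioning as in pinning arguments~\cite{mon08,rt12}.
Lemma~\ref{lem:code} is a rate--distortion form of the majorizing measure
theorem; compare~\cite{liu25}. Lemma~\ref{lem:local} uses the standard
ball-growing decomposition~\cite{ls93} and is in the spirit of the trees with
few colors in~\cite{cfpy24}. Table~\ref{tab:compare} compares our argument
with the fixed-row one.

\section{A posterior chaining bound for restricted norms}

\paragraph{Notation.}
The letters $C,c$ stand for positive universal constants that may differ from
line to line. The standard basis vectors are $e_1,e_2,\ldots$, and $e_0:=0$. We
write $P_Y$ for the projection onto a set $Y$ of coordinates and $v_Y:=P_Yv$.
For a random vector, $\|Z\|_{L_2}:=(\E\|Z\|_2^2)^{1/2}$. Entropy, relative
entropy and mutual information are $\mathrm H$, $\KL$ and $\MI$, in natural
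units. We put $\kl(a\|b):=a\log(a/b)-a+b$. A random variable is \emph{finite}
if it takes finitely many values. Finally, $h_1:=\log(eN/K)$ and
$h_2:=\log(eM/m)$.

\begin{table}[ht]
\centering\small
\caption{The fixed-row argument of~\cite{song26} and the proof of
Theorem~\ref{thm:latin}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.18\textwidth}p{0.35\textwidth}p{0.37\textwidth}}
\hline
\textbf{Step}&\textbf{Fixed row set}&\textbf{All row sets}\\
\hline
Approximation&Empirical average&Smoothly thresholded average\\
Sampling error&Factor $\sqrt{\log(em)}$&Factor $\sqrt{\log(eK)}$\\
Cost of a sample&$\log(2N)$ at every scale&Relative entropy, shared by all scales\\
Sum over scales&Dudley's integral&Martingale increments and resampling\\
\hline
\end{tabular}
\end{table}

\paragraph{Setup.}
Until Section~\ref{sec:end}, $G$ is a centered Gaussian matrix whose rows and
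columns have covariance at most the identity. Write
$G_{ji}=\langle g,a_{ij}\rangle$ with $g\sim\mathcal N(0,I_d)$, and define
\[
 T(x,y):=V_xy:=\sum_{i,j}x_iy_ja_{ij},\qquad x\in\R^N,\ y\in\R^M .
\]
Then $y^\top Gx=\langle g,T(x,y)\rangle$. The covariance assumption says that
$\|T(x,e_j)\|_2\leq\|x\|_2$ and $\|T(e_i,y)\|_2\leq\|y\|_2$. Hence
\begin{equation}
\label{eq:young}
 \|T(x,y)\|_2\leq\min\{\|x\|_1\|y\|_2,\ \|x\|_2\|y\|_1\}.
\end{equation}
We treat three cases together, with parameters $\Lambda$ and $\Gamma$:
\begin{itemize}
\item[(A)] $a_{ij}=b_{ji}e_{c(j,i)}$ for a Latin pattern, $\Lambda=\log(eK)$,
$\Gamma=0$;
\item[(B)] $M=N$, $\Lambda=\log(eN)$, $\Gamma=0$;
\item[(C)] $M=N$, $\Lambda=\log(em)$, $\Gamma=\log^2(em)$.
\end{itemize}
The goal is $\E\|G\|_{m,K}\leq CB$, where
\[
 B^2:=K\Lambda h_1+mh_2+K\Gamma^2 .
\]

Let $\mathcal K$ be the convex set of pairs $\theta=(x,y)$ of nonnegative
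vectors with $\|x\|_2,\|y\|_2\leq1$, $\|x\|_1\leq\sqrt K$ and
$\|y\|_1\leq\sqrt m$. Define probability distributions $p_x$ on
$\{0,\ldots,N\}$ and $q_y$ on $\{0,\ldots,M\}$ by $p_x(i)=x_i/(2\sqrt K)$ and
$q_y(j)=y_j/(2\sqrt m)$ for $i,j\geq1$. If $I\sim p_x$ and $J\sim q_y$, then
$x=2\sqrt K\E e_I$ and $y=2\sqrt m\E e_J$. Put
\[
 D(\theta\|\bar\theta):=K\Lambda\,\KL(p_x\|p_{\bar x})+m\,\KL(q_y\|q_{\bar y})
 +K\Gamma\,\KL_\tau(x\|\bar x)+B^2\|\theta-\bar\theta\|_2^2 .
\]
The third term is present only in case (C). It is defined by
\[
 \KL_\tau(x\|\bar x):=\sum_{i=1}^N\kl(p_x(i)+\tau\,\|\,p_{\bar x}(i)+\tau),
 \qquad\tau:=\tfrac14e^{-C_0\Gamma},
\]
with $C_0$ the constant of Lemma~\ref{lem:local}.

The function $D$ is the Bregman divergence of a continuous convex function
$\Phi$ on $\mathcal K$. So $\E D(\theta\|\theta')=\E\Phi(\theta)-\E\Phi(\theta')$
whenever $\theta'$ is a conditional expectation of $\theta$. For a finite
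random $\theta\in\mathcal K$, with $I\sim p_x$ and $J\sim q_y$ given $\theta$,
\begin{equation}
\label{eq:budget}
 \MI(I;\theta)\leq2h_1,\qquad\MI(J;\theta)\leq2h_2,\qquad
 \E D(\theta\|\E\theta)\leq CB^2 .
\end{equation}
For the first bound, compare $p_x$ with the distribution that has mass $1/2$ at
$0$ and $1/(2N)$ elsewhere. Since $\log(2Np)\leq\log(N/K)+2Kp$, the relative
entropy is at most $\log2+\log(N/K)+\|x\|_2^2/2\leq2h_1$. The second bound is
proved in the same way. These two bounds handle the first two terms of $D$.
The term $\KL_\tau$ comes from the convex function
$\sum_i\kl(p_x(i)+\tau\|\tau)$, whose values lie in $[0,\log(1+1/\tau)]$. This
proves the third bound.

\subsection{Estimating a product from samples}

Call $\tilde u$ an \emph{$s$-sample estimate} of a fixed $u\in\R^N$ if
$\|\tilde u\|_1\leq4\sqrt K$ and
\[
 \tilde u=u+\frac{2\sqrt K}s\sum_{\alpha=1}^s(e_{I_\alpha}-\E e_{I_\alpha})
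\]
for i.i.d.\ indices $I_\alpha\in\{0,\ldots,N\}$. Write $E:=V_{\tilde u-u}$ and
$\sigma:=4\sqrt{eK/s}$. The matrix $E$ is a sum of $s$ independent centered
matrices $E_\alpha$. Each is a combination of the contractions $V_{e_i}$, with
coefficients of $\ell_1$ norm at most $4\sqrt K/s$. For every fixed vector $v$,
set $Y\subset[M]$ and integer $k\geq1$,
\begin{equation}
\label{eq:moment}
 \|Ev\|_{L_2}\leq\sigma\|v\|_2,\qquad
 \E\|EP_Y\|_{\op}^{2k}\leq|Y|(k\sigma^2)^k .
\end{equation}
The first bound follows by adding variances. For the second, expand
$\operatorname{tr}(P_YE^\top EP_Y)^k$ over sequences in $[s]^{2k}$. A sequence
in which some value occurs exactly once has mean zero. The others use at most
$k$ values, so there are at most $(esk)^k$ of them. Each contributes at most
$|Y|(4\sqrt K/s)^{2k}$.

\begin{lemma}[Denoising]
\label{lem:denoise}
Let $r\geq\log(eK)$ and $Y\subset[M]$. Suppose that {\rm(a)} $|Y|\leq e^r$, or
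{\rm(b)} we are in case {\rm(A)}. There is a map $\tilde u\mapsto\hat V$, not
depending on $u$, such that every $s$-sample estimate satisfies
\[
 \|(\hat V-V_{\tilde u})P_Y\|_{\op}\leq C\sigma\sqrt r,\qquad
 \max_j\|\hat Ve_j\|_{L_2}\leq C(\|u\|_2+K^{-1}).
\]
\end{lemma}

\begin{proof}
Let $k=\lceil2r\rceil$ and $\lambda=C_1\sigma\sqrt k$, with $C_1$ a large
constant.

(a) Let $\hat u$ be the vector of least Euclidean norm with
$\|V_{\hat u-\tilde u}P_Y\|_{\op}\leq\lambda$, and set $\hat V=V_{\hat u}$. By
Eq.~\eqref{eq:moment}, $u$ meets this constraint except with probability
$|Y|e^{-2k}\leq K^{-3}$. The vector $\tilde u$ always meets it. Therefore
$\E\|\hat Ve_j\|_2^2\leq\E\|\hat u\|_2^2\leq\|u\|_2^2+16K^{-2}$.

(b) Bold letters denote symmetric dilations, so that
$\mathbf V_u=\left(\begin{smallmatrix}0&V_u^\top\\V_u&0\end{smallmatrix}\right)$.
Let $f$ be a standard basis vector of $\R^{M+d}$. No symbol is repeated in a
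column of $G$, so each $\mathbf V_{e_i}$ is a contraction on $\ell_1$. No
symbol is repeated in a row, so the vectors $\mathbf V_{e_i}f$, $i\in[N]$, have
disjoint supports. Thus all columns of $\mathbf V_u$ have norm at most
$\|u\|_2$.

Suppose that all columns of a fixed matrix $Q$ have norm at most $b$. The
$\ell_1$ contraction property gives
$\|Q\mathbf E_{\alpha_1}\cdots\mathbf E_{\alpha_l}f\|_2\leq b(4\sqrt K/s)^l$.
The count used for Eq.~\eqref{eq:moment} then gives
\begin{equation}
\label{eq:word}
 \|Q\mathbf E^lf\|_{L_2}\leq b(\sigma\sqrt l)^l,\qquad l\geq1.
\end{equation}
Consequently, for real $\omega$,
\begin{equation}
\label{eq:wave}
 \|\mathbf V_ue^{\ii\omega\mathbf E}f\|_{L_2}
 \leq\|u\|_2\sum_{l\geq0}\frac{(\sqrt e\,\sigma|\omega|)^l}{\sqrt{l!}}
 \leq\sqrt2\,\|u\|_2\,e^{e\sigma^2\omega^2}.
\end{equation}
The first step uses $l^l\leq e^ll!$, and the second is Cauchy--Schwarz.

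Let $\vartheta(a)=2(1-|a|/(2\lambda))_+-(1-|a|/\lambda)_+$. This function takes
values in $[0,1]$ and equals $1$ on $[-\lambda,\lambda]$. A triangle function
is a characteristic function, so
$\vartheta(a)=\int e^{\ii\omega a}\nu(\mathrm d\omega)$ for a signed measure
$\nu$ of total variation at most $3$. With $\gamma\sim\mathcal N(0,1)$, define
\[
 \varphi(a):=\int_0^a\E\vartheta(z+3\sigma\gamma)\,\mathrm dz
 =\int\frac{e^{\ii\omega a}-1}{\ii\omega}e^{-9\sigma^2\omega^2/2}\nu(\mathrm d\omega),
 \qquad\psi(a):=a-\varphi(a).
\]
Let $\hat V$ be the lower left block of $\psi(\mathbf V_{\tilde u})$. Since
$|\varphi|\leq3\lambda/2$, the first claim holds.

For the second claim, write
\[
 \psi(\mathbf V_{\tilde u})f=\mathbf V_uf
 -\big(\varphi(\mathbf V_u+\mathbf E)-\varphi(\mathbf E)\big)f+\psi(\mathbf E)f .
\]
The first term has norm at most $\|u\|_2$. Duhamel's formula gives
\[
 \varphi(\mathbf V_u+\mathbf E)-\varphi(\mathbf E)
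 =\int\!\!\int_0^1e^{\ii\omega(1-z)(\mathbf V_u+\mathbf E)}\,\mathbf V_u\,
 e^{\ii\omega z\mathbf E}\,\mathrm dz\;e^{-9\sigma^2\omega^2/2}\nu(\mathrm d\omega).
\]
The leftmost exponential is unitary and $e<9/2$. By Eq.~\eqref{eq:wave}, the
second term therefore has $L_2$ norm at most $3\sqrt2\|u\|_2$. Finally,
\[
 0\leq\psi'(a)\leq\Pr[|a+3\sigma\gamma|>\lambda]
 \leq(2/\lambda)^{2k}\big(a^{2k}+(18k\sigma^2)^k\big).
\]
Hence $|\psi(a)|\leq(2/\lambda)^{2k}(|a|^{2k+1}+(18k\sigma^2)^k|a|)$. The
spectral theorem and Eq.~\eqref{eq:word}, with $Q$ the identity, give
$\|\psi(\mathbf E)f\|_{L_2}\leq\sigma(Ck\sigma^2/\lambda^2)^k$. For large $C_1$
this is at most $\sigma e^{-k}\leq C/K$.
\end{proof}

For the rest of this subsection fix $\bar\theta=(\bar x,\bar y)\in\mathcal K$
and $1\leq\kappa\leq c_0K$, where $c_0:=1/104$. Set
\[
 s:=\lfloor c_0K\Lambda/\kappa\rfloor,\qquad t:=\lfloor c_0m/\kappa\rfloor .
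\]
Both are positive, and $\sigma^2\leq C\kappa/\Lambda$ and $m/t\leq C\kappa$.
For $\theta=(x,y)\in\mathcal K$, write $u=x-\bar x$ and $v=y-\bar y$. An
\emph{$x$-batch} consists of $s$ independent samples from $p_x$, and a
\emph{$y$-batch} of $t$ independent samples from $q_y$. They give the unbiased
estimates
\[
 \tilde u=\frac{2\sqrt K}s\sum_\alpha e_{I_\alpha}-\bar x,\qquad
 \tilde v=\frac{2\sqrt m}t\sum_\alpha e_{J_\alpha}-\bar y .
\]
For every fixed matrix $A$, adding variances gives
\begin{equation}
\label{eq:ybatch}
 \|A(\tilde v-v)\|_{L_2}\leq C\sqrt\kappa\max_j\|Ae_j\|_2 .
\end{equation}

The next lemma is needed only for Theorem~\ref{thm:gauss}.

\begin{lemma}[Localization]
\label{lem:local}
In case {\rm(C)}, there are sets $X\subset[N]$ and $Y\subset[M]$ of size at
most $e^{C_0\Gamma}$, determined by $\bar\theta$, two $x$-batches and one
$y$-batch, such that
\[
 \|T(u,v)-T(u_X,v_Y)\|_{L_2}\leq C\sqrt\kappa\,(\|u\|_2+\|v\|_2+K^{-1}).
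\]
Here $C_0\geq1$ is universal.
\end{lemma}

\begin{proof}
\emph{The set $Y$.} Form $\tilde u$ from the first $x$-batch. Join distinct
$j,j'\in[M]$ if $|\langle V_{\tilde u}e_j,V_{\tilde u}e_{j'}\rangle|\geq m^{-3}$.
Since $\|V_{\tilde u}\|_{\op}\leq4\sqrt K$, all degrees are at most $256m^8$.
Let $Y$ consist of all $j$ with $\bar y_j\geq m^{-4}$ and all $j$ within
distance $2\log_2(3m^5)$ of a nonzero sample in the $y$-batch. Then
$|Y|\leq e^{C\Gamma}$.

Let $Y_0=\{j:v_j\geq m^{-4}\}$. On $Y_0$ we have $0<v_j\leq y_j$, so
$|Y_0|\leq m^5$. Outside $Y\cup Y_0$ we have $|v_j|<m^{-4}$. By
Eq.~\eqref{eq:young}, these coordinates contribute at most $C/m$ to the norm of
$T(u,v)$. We now bound $T(u,v_{Y_0\setminus Y})$, assuming $Y_0\neq\emptyset$.

Give $j\in Y_0$ the weight
$v_j^2/\|v_{Y_0}\|_2^2+v_j/\|v_{Y_0}\|_1+1/|Y_0|$. The total weight is $3$. In
the graph induced on $Y_0$, grow a ball until one more step would at most
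double its weight. This happens at radius at most $\log_2(3m^5)$. Call the ball
a cluster, remove it and its boundary, and repeat until nothing is left. The
clusters are pairwise nonadjacent, and their union $Y_1$ has at least half the
weight. Apply the same procedure to $Y_0\setminus Y_1$, and continue. We obtain
a partition $Y_1,Y_2,\ldots$ of $Y_0$, independent of the $y$-batch, with
\[
 \|v_{Y_a}\|_2^2\leq6\cdot2^{-a}\|v\|_2^2,\qquad
 \|v_{Y_a}\|_1\leq6\cdot2^{-a}\sqrt m .
\]

Let $w=v_{Y_a\setminus Y}$ and let $S$ range over the clusters of $Y_a$.
Nonadjacency gives
\[
 \|V_{\tilde u}w\|_2^2\leq\sum_S\|V_{\tilde u}w_S\|_2^2+m^{-3}\|w\|_1^2 .
\]
Substituting $V_{\tilde u}=V_u+E$ on both sides and using
Eq.~\eqref{eq:young}, we get
\[
 \|V_uw\|_2^2\leq C\Big(\|u\|_2^2\sum_S\|w_S\|_1^2
 +\|EP_{Y_0}\|_{\op}^2\|w\|_2^2+m^{-3}\|w\|_1^2\Big).
\]
The vector $w_S$ vanishes unless the $y$-batch misses $S$, which has
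probability at most $2\sqrt m/(t\|v_S\|_1)$. Thus
$\E\sum_S\|w_S\|_1^2\leq C2^{-a}\kappa$. Eq.~\eqref{eq:moment} with
$k=\lceil\Lambda\rceil$ gives $\E\|EP_{Y_0}\|_{\op}^2\leq C\kappa$. Summing the
$L_2$ norms over $a$ bounds $T(u,v-v_Y)$ as required.

\emph{The set $X$.} Write $i\sim i'$ if
$|\langle a_{ij},a_{i'j'}\rangle|\geq m^{-4}$ for some $j,j'\in Y$. Since
$\sum_{i'}\langle a_{ij},a_{i'j'}\rangle^2\leq1$, each $i$ is related to at
most $|Y|^2m^8$ indices. Let $X$ consist of all $i$ with $\bar x_i\geq m^{-4}$
and all $i$ related to a nonzero sample in the second $x$-batch. Then
$|X|\leq e^{C_0\Gamma}$.

As before, the coordinates $i\notin X$ with $u_i<m^{-4}$ contribute at most
$C/m$. Let $u'$ be the restriction of $u$ to the other coordinates outside $X$,
so that $0\leq u'\leq x$. Then
\[
 \|T(u',v_Y)\|_2^2\leq\|v\|_2^2\sum_{i\sim i'}u'_iu'_{i'}
 +m^{-4}\|u'\|_1^2\|v\|_1^2 .
\]
The last term is at most $4m^{-2}$. Given $Y$, we have
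$\Pr[i\notin X]\sum_{i'\sim i}x_{i'}\leq2\sqrt K/s$. The double sum therefore
has mean at most $2K/s\leq C\kappa$.
\end{proof}

\begin{proposition}[An inexpensive estimator]
\label{prop:channel}
In each case, there are distributions $(Q_\theta)_{\theta\in\mathcal K}$ on a
finite set, and a function $\hat F$ on that set, such that for every
$\theta\in\mathcal K$,
\[
 \KL(Q_\theta\|Q_{\bar\theta})\leq\frac{D(\theta\|\bar\theta)}{8\kappa},\qquad
 \E_{Q_\theta}\|\hat F-T(u,v)\|_2^2\leq C\kappa(\|u\|_2^2+\|v\|_2^2+K^{-2}).
\]
\end{proposition}

\begin{proof}
In cases (A) and (B), let $Q_\theta$ be the law of one $x$-batch and one
$y$-batch. The first bound follows from the choice of $s$ and $t$. Apply
Lemma~\ref{lem:denoise} with $Y=[M]$ and $r=\Lambda$, and put
$\hat F=\hat VP_Y\tilde v$. Then
\begin{equation}
\label{eq:error}
 \hat F-T(u,v_Y)=\hat VP_Y(\tilde v-v)+(\hat V-V_{\tilde u})v_Y+Ev_Y .
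\end{equation}
Given $\hat V$, the first term has second moment at most
$(4m/t)\sum_jq_y(j)\|\hat Ve_j\|_2^2$. Lemma~\ref{lem:denoise} bounds this
expression and the second term, and Eq.~\eqref{eq:moment} bounds the third.

In case (C), first draw the three batches of Lemma~\ref{lem:local}. Then draw
another $y$-batch and $s'=\lfloor c_0K\Gamma/\kappa\rfloor$ further indices.
Each of these equals $i\in X$ with probability $p_x(i)+\tau$, and equals $0$
otherwise. Take $2\sqrt K/s'$ times the sum of their basis vectors, and
subtract $\bar x_X+2\sqrt K\tau1_X$. This is an $s'$-sample estimate of $u_X$.
Apply Lemma~\ref{lem:denoise}(a) to it with $r=C_0\Gamma$. Then
Eq.~\eqref{eq:error}, with $u_X$ in place of $u$, and Lemma~\ref{lem:local}
give the error bound.

It remains to bound the relative entropy of one further index. The value $0$
has probability at least $1/4$ under both $\theta$ and $\bar\theta$. Recall that
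\[
 \frac{(a-b)^2}{2(a+b)}\leq\kl(a\|b)\leq\frac{(a-b)^2}b .
\]
By these inequalities and Cauchy--Schwarz, the value $0$ contributes at most
$4(p_x(X)-p_{\bar x}(X))^2\leq12\KL_\tau(x\|\bar x)$. So each index costs at
most $13\KL_\tau(x\|\bar x)$, whatever $X$ is. The chain rule and $13c_0=1/8$
finish the proof.
\end{proof}

\subsection{Stable distributions}

For a finitely supported distribution $\pi$ on $\mathcal K$, let $\theta_\pi$
be its mean. Call $\pi$ \emph{$\kappa$-stable} if
\[
 D(\theta_\nu\|\theta_\pi)\leq\kappa\,\KL(\nu\|\pi)
 \qquad\text{for every distribution }\nu\ll\pi .
\]
Averaging over posteriors shows that, if $\theta\sim\pi$ and $W$ is finite,
\begin{equation}
\label{eq:stable}
 \E D(\E[\theta|W]\,\|\,\theta_\pi)\leq\kappa\,\MI(\theta;W).
\end{equation}

\begin{lemma}[Stabilization]
\label{lem:stabilize}
Let $\theta\in\mathcal K$ and $U$ be finite random variables, and let $R>0$.
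There is a finite $U'$ with $\MI(\theta;U'|U)\leq R$ such that every
conditional law of $\theta$ given $(U,U')$ is $(h/R)$-stable, where
$h:=\E D(\E[\theta|U,U']\,\|\,\E[\theta|U])$.
\end{lemma}

\begin{proof}
Choosing $U'$ amounts to writing each conditional law of $\theta$ given $U$ as
a finite mixture. The set of attainable pairs $(\MI(\theta;U'|U),h)$ contains
$(0,0)$. It is convex, since we may choose at random between two options and
reveal the choice. It is compact, by continuity and Carath\'eodory's theorem.
Choose $U'$ to maximize $h$ subject to $\MI(\theta;U'|U)\leq R$.

Suppose that a conditional law $\pi$ of probability $a>0$ violates stability at
$\nu$. For small $\alpha>0$, split it further as
$\pi=\alpha\nu+(1-\alpha)\nu'$. The information increases by
$R'=a\alpha\KL(\nu\|\pi)+O(\alpha^2)$, and $h$ increases by some
$h'\geq a\alpha D(\theta_\nu\|\theta_\pi)$. Thus $h'>hR'/R$ for small $\alpha$.
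Multiplying the new pair by $R/(R+R')$ gives an admissible pair with second
coordinate $R(h+h')/(R+R')>h$, a contradiction.
\end{proof}

\begin{lemma}[Fluctuations under stability]
\label{lem:fluct}
Let $\theta=(x,y)$ have a $\kappa$-stable law $\pi$ with mean
$\bar\theta=(\bar x,\bar y)$, where $\kappa\geq1$.
\begin{enumerate}
\item[(a)] For every matrix $A$,
$\|A(y-\bar y)\|_{L_2}\leq2\sqrt\kappa\max_j\|Ae_j\|_2$. The same holds for
$x-\bar x$.
\item[(b)] Let $W$ be finite, $(u,v)=\E[\theta|W]-\bar\theta$ and
$\delta=\E D(\E[\theta|W]\,\|\,\bar\theta)$. Then
\[
 \|T(u,v)\|_{L_2}\leq C\sqrt\kappa\,(\sqrt\delta/B+K^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi$ be a row of $A$, extended by $\phi_0=0$. Put
$f=\langle q_y-q_{\bar y},\phi\rangle$ and $\rho=\E[fq_y]$. Apply stability to
$\nu=(1+\alpha f)\pi$ and compare the terms of order $\alpha^2$. This gives
$m\sum_j\rho_j^2/q_{\bar y}(j)\leq\kappa\E f^2$, with the sum over the support
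of $q_{\bar y}$. Since $\E f^2=\langle\rho,\phi\rangle$, Cauchy--Schwarz yields
$m\E f^2\leq\kappa\sum_jq_{\bar y}(j)\phi_j^2$. Now use
$\langle y-\bar y,\phi\rangle=2\sqrt mf$ and sum over the rows of $A$. The
proof for $x$ is the same, because $\Lambda\geq1$.

(b) The definition of $D$ gives $\|u\|_{L_2},\|v\|_{L_2}\leq\sqrt\delta/B$. By
Eq.~\eqref{eq:young},
\begin{equation}
\label{eq:trivial}
 \|T(u,v)\|_{L_2}\leq2\sqrt{K\delta}/B .
\end{equation}
So we may assume $\kappa\leq c_0K$. Given $W$, let $\theta'=\E[\theta|W]$. Draw
a sample from $Q_{\theta'}$ and one more $y$-batch for $\theta'$, independently
of each other and of $\theta$. Let $W'$ record both. Then
$\MI(\theta;W')\leq\MI(W;W')\leq\delta/(4\kappa)$, by
Proposition~\ref{prop:channel} and the choice of $t$. Define $u',v',\delta'$
from $W'$ as $u,v,\delta$ were defined from $W$. We have
$(u',v')=\E[(u,v)|W']$, and Eq.~\eqref{eq:stable} gives $\delta'\leq\delta/4$.

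Let $z=\hat F$ and $A_z=(\langle z,a_{ij}\rangle)_{i,j}$. Both are functions of
$W'$, and each column of $A_z$ has norm at most $\|z\|_2$. With $\tilde v$
formed from the last batch,
\begin{align*}
 \E\langle z,T(u,v)-T(u',v')\rangle&=\E\langle u,A_z(v-v')\rangle\\
 &\leq\|u\|_{L_2}\|A_z(v-\tilde v)\|_{L_2}
 \leq C\sqrt\kappa\,\|u\|_{L_2}\|z\|_{L_2}.
\end{align*}
The equality uses $\E\langle z,T(u-u',v')\rangle=0$. The first inequality holds
because $A_zv'$ is the best $L_2$ approximation of $A_zv$ by a function of
$W'$. The second is Eq.~\eqref{eq:ybatch}, applied given $W$ and $z$.

Write $\|z\|_{L_2}^2=\E\langle z,T(u,v)\rangle+\E\langle z,z-T(u,v)\rangle$.
The last display gives
\[
 \|z\|_{L_2}\leq\|T(u',v')\|_{L_2}+C\sqrt\kappa\|u\|_{L_2}+\|z-T(u,v)\|_{L_2}.
\]
Together with Proposition~\ref{prop:channel}, this yields
\[
 \|T(u,v)\|_{L_2}\leq\|T(u',v')\|_{L_2}+C\sqrt\kappa\,(\sqrt\delta/B+K^{-1}).
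\]
Iterate $\lceil\log_2K\rceil$ times. Each step at least halves $\sqrt\delta$,
and Eq.~\eqref{eq:trivial} bounds the final remainder by $2\sqrt\delta/B$.
\end{proof}

\subsection{Chaining along posteriors}

We use two theorems of Talagrand. The first~\cite{tal96} says that the squared
quadratic Wasserstein distance from a law $\nu$ to $\mathcal N(0,I_d)$ is at
most $2\KL(\nu\|\mathcal N(0,I_d))$. If $\nu$ has a density, the optimal
coupling is given by an almost everywhere invertible map~\cite{bre91}. Applying
these facts to each conditional law gives the following.

\begin{lemma}[Transport]
\label{lem:transport}
Let $U,Z$ be finite, and let $g$ be a standard Gaussian vector independent of
$U$. There is a standard Gaussian vector $g'$, independent of $(U,Z)$, with
$\E\|g-g'\|_2^2\leq2\MI(g;Z|U)$. Given $(U,Z)$, each of $g,g'$ is almost surely
a function of the other. In particular, every vector $a=a(U,Z)$ satisfies
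\[
 \E\langle g,a\rangle\leq\sqrt{2\MI(g;Z|U)}\,\|a\|_{L_2}.
\]
\end{lemma}

The second is the majorizing measure theorem~\cite[Theorem~2.4.1]{tal14}. Let
$\mathcal T\subset\R^d$ be finite and
$\mathcal W=\E\max_{F\in\mathcal T}\langle g,F\rangle$. Then $\mathcal T$ has
increasing partitions $\mathcal A_r$, $r\geq0$, with
$|\mathcal A_r|\leq2^{2^r}$ and
\[
 \sum_{r\geq0}2^{r/2}\Delta_r(F)\leq C\mathcal W\qquad\text{for all }F\in\mathcal T,
\]
where $\Delta_r(F)$ is the diameter of the cell of $\mathcal A_r$ containing
$F$.

\begin{lemma}[Coding]
\label{lem:code}
Let $F$ be a random point of $\mathcal T$ with $\|F\|_2\leq\sqrt K$, and let
$R_k=2^kR_0$ with $R_0\geq1$. There are functions $U_k$ of $F$ such that
$\mathrm H(U_k)\leq R_k$ and
\[
 \sum_{k\geq0}\sqrt{R_k}\,\|F-\E[F|U_k]\|_{L_2}\leq C(\mathcal W+\sqrt K).
\]
\end{lemma}

\begin{proof}
Choose $U_k$ to minimize $\zeta_k:=\|F-\E[F|U_k]\|_{L_2}$ subject to
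$\mathrm H(U_k)\leq R_k$. Ignore the indices with $\zeta_k=0$ and put
$\lambda_k=\zeta_k/\sqrt{R_k}$. Then $\lambda_0\leq\sqrt K$ and
$\lambda_{k+1}\leq\lambda_k/\sqrt2$. Let $r_k=r_k(F)$ be the least $r$ with
$\Delta_r(F)\leq\lambda_k2^{r/2}$, and let $U$ record $r_k$ and the
corresponding cell. Giving each cell of $\mathcal A_r$ the weight
$2^{-r-1-2^r}$ shows that $\mathrm H(U)\leq2\E2^{r_k}$. Hence
\[
 \zeta_k^2\leq\lambda_k^2\mathrm H(U)+\|F-\E[F|U]\|_{L_2}^2
 \leq3\lambda_k^2\E2^{r_k}.
\]
For the first inequality, use the first summand if $\mathrm H(U)>R_k$ and the
second otherwise. It follows that $\sqrt{R_k}\zeta_k\leq3\E[\lambda_k2^{r_k}]$.

Fix $F$. If $r_k=r\geq1$, then $\lambda_k<2^{-(r-1)/2}\Delta_{r-1}(F)$. These
indices $k$ contribute at most $C2^{(r-1)/2}\Delta_{r-1}(F)$ to
$\sum_k\lambda_k2^{r_k}$. The indices with $r_k=0$ contribute at most
$C\lambda_0$. Summing over $r$ proves the lemma.
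\end{proof}

\begin{proposition}
\label{prop:main}
In each of the cases {\rm(A)}, {\rm(B)} and {\rm(C)}, $\E\|G\|_{m,K}\leq CB$.
\end{proposition}

\begin{proof}
\emph{Step 1: discretization.} For each support of size $K$, take a
$\frac18$-net of the nonnegative part of the unit ball, with at most $17^K$
points. Let $\mathcal X$ be the union of these nets and $\{0\}$, so that
$\log|\mathcal X|\leq5Kh_1$. Define $\mathcal Y$ in the same way from supports
of size $m$. Let $\mathcal T=T(\mathcal X\times\mathcal Y)$, with width
$\mathcal W$. Splitting vectors into positive and negative parts costs a factor
$2$, passing to the nets costs another, and so does removing absolute values.
Thus $\E\|G\|_{m,K}\leq8\mathcal W$. Choose a maximizer
$\theta=(x,y)\in\mathcal X\times\mathcal Y\subset\mathcal K$ as a function of
$g$, and put $F=T(x,y)$. Then $\mathcal W=\E\langle g,F\rangle$.

\emph{Step 2: the filtration.} Let $R_k=2^kB^2/K$, and let $n\geq0$ be minimal
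with $R_n\geq Kh_1$. Then
\[
 R_0\geq\max\{h_1,h_2\},\qquad n\leq\lceil\log_2K\rceil,\qquad R_n\leq2B^2 .
\]
Take $U_0,\ldots,U_n$ from Lemma~\ref{lem:code}, and append $x$ to $U_n$. For
$k=0,\ldots,n$, apply Lemma~\ref{lem:stabilize} to $U=(W_{<k},U_k)$ and
$R=R_k$. Generate the resulting $U_k'$ from $(\theta,U)$ with fresh randomness,
and set $W_k=(U_k,U_k')$. Then
\[
 \MI(g;W_k|W_{<k})=\MI(\theta;W_k|W_{<k})\leq7R_k .
\]
Let $\theta_k=(x_k,y_k)=\E[\theta|W_{\leq k}]$, so that $x_n=x$. Put
$\delta_0=\E D(\theta_0\|\E\theta)$ and
$\delta_k=\E D(\theta_k\|\theta_{k-1})$ for $k\geq1$. The law of $\theta$ given
$W_{\leq k}$ is $\kappa_k$-stable, with $\kappa_k:=\max\{1,\delta_k/R_k\}$. By
telescoping and Eq.~\eqref{eq:budget},
\begin{equation}
\label{eq:sums}
 \sum_k\delta_k\leq CB^2,\qquad\sum_kR_k\kappa_k\leq CB^2 .
\end{equation}
Set $u_k=x_k-x_{k-1}$ and $v_k=y_k-y_{k-1}$, with $x_{-1}=0$ and $y_{-1}=0$.
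Martingale increments are orthogonal, so
\begin{equation}
\label{eq:orth}
 \sum_k\|u_k\|_{L_2}^2\leq1,\qquad\sum_k\|v_k\|_{L_2}^2\leq1 .
\end{equation}

\emph{Step 3: resampling.} Starting from $g_{-1}=g$, apply
Lemma~\ref{lem:transport} to $g_{k-1}$ with $U=W_{<k}$ and $Z=W_k$. This gives
standard Gaussian vectors $g_k$, independent of $W_{\leq k}$, and maps $S_k$
such that
\[
 g_{k-1}=S_k(W_{<k},W_k;g_k),\qquad\E\|g_k-g_{k-1}\|_2^2\leq14R_k .
\]
The estimate uses that $g_{k-1}$ is a function of $(g,W_{<k})$.

Fix $\epsilon\in(0,1)$. With fresh randomness, draw $W_k'$ from the conditional
law of $W_k$ given $W_{<k}$, and draw independent Bernoulli variables $\chi_k$
of mean $\epsilon$. Let $W_k^*=W_k'$ if $\chi_k=1$, and $W_k^*=W_k$ otherwise.
Run the maps backwards:
\[
 g_n^*=g_n,\qquad g_{k-1}^*=S_k(W_{<k},W_k^*;g_k^*),\qquad g^*:=g_{-1}^* .
\]
For any fixed values of the $\chi$'s, the vector $g_k^*$ is standard Gaussian
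and independent of $(W_{\leq k},W_{\leq k}')$. This follows by downward
induction. Indeed, if it holds for $k$, then $(W_{<k},W_k^*,g_k^*)$ has the law
of $(W_{<k},W_k,g_k)$, and the randomness used for $W'_{<k}$ has not yet
entered. The same identity of laws gives
\begin{equation}
\label{eq:close}
 \|g^*-g_k^*\|_{L_2}\leq C\sqrt{R_k}.
\end{equation}

We claim that little correlation with $F$ is lost. Let $g^{[l]}$ be the output
when all $\chi_k$ with $k>l$ are replaced by zero. Thus $g^{[-1]}=g$ and
$g^{[n]}=g^*$. The vectors $g^{[l]}$ and $g^{[l-1]}$ agree unless $\chi_l=1$.
Given $\chi_l=1$, both are within $C\sqrt{R_l}$ of $g_l$ in $L_2$. They also
have the same joint law with $W_{<l}$. This is because both arise by applying
the same maps to a standard Gaussian vector independent of
$(W_{<l},W'_{<l},\chi_{<l})$. Therefore
\[
 |\E\langle g^{[l]}-g^{[l-1]},F\rangle|
 \leq C\epsilon\sqrt{R_l}\,\|F-\E[F|W_{<l}]\|_{L_2}.
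\]
The term $l=0$ is at most $C\epsilon\sqrt{R_0K}=C\epsilon B$.
Lemma~\ref{lem:code} bounds the sum of the others by $C\epsilon(\mathcal W+B)$.
Taking $\epsilon$ to be a small universal constant, we obtain
\begin{equation}
\label{eq:lazy}
 \mathcal W\leq2\E\langle g^*,F\rangle+CB .
\end{equation}

\emph{Step 4: what resampling gains.} Given $\theta$, draw $I\sim p_x$ and
$J\sim q_y$ independently of everything else. Define
\[
 L_k=\MI(J;g_k^*,W_{\leq k}),\qquad L_k'=\MI(J;g_k^*,W_{<k}),\qquad
 \iota_k=L_k-L_k' .
\]
Condition on $\chi_k$, which is independent of $(J,g_k^*,W_{\leq k},W_k')$. If
$\chi_k=0$, then $g_{k-1}^*$ is a function of $(g_k^*,W_{\leq k})$. If
$\chi_k=1$, it is a function of $(g_k^*,W_{<k})$ and fresh randomness. By data
processing,
\[
 L_{k-1}\leq(1-\epsilon)L_k+\epsilon L_k'=L_k-\epsilon\iota_k .
\]
Since $L_n\leq\MI(J;\theta)\leq2h_2$, we conclude that
\begin{equation}
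\label{eq:iota}
 \sum_k\iota_k\leq Ch_2,\qquad\iota_k=\MI(W_k;g_k^*,J\,|\,W_{<k}).
\end{equation}
The identity uses the independence of $g_k^*$ and $W_{\leq k}$.

\emph{Step 5: the decomposition.} By bilinearity and $x_n=x$,
\[
 F=\sum_{k=0}^nF_k,\qquad F_k:=T(u_k,v_k)+T(x-x_k,v_k)+T(u_k,y-y_k).
\]
Since $g_k^*$ is centered and independent of $W_{\leq k}$, we have
$\E\langle g^*,F\rangle=\Sigma_1+\Sigma_2+\Sigma_3$, where
\[
 \Sigma_1=\sum_k\E\langle g^*-g_k^*,F_k\rangle,\quad
 \Sigma_2=\sum_k\E\langle g_k^*,T(x,v_k)\rangle,\quad
 \Sigma_3=\sum_k\E\langle g_k^*,T(u_k,y)\rangle .
\]

For $\Sigma_1$, apply Lemma~\ref{lem:fluct}(a) given $W_{\leq k}$ and
Lemma~\ref{lem:fluct}(b) given $W_{<k}$. This gives
\begin{align*}
 \|T(x-x_k,v_k)+T(u_k,y-y_k)\|_{L_2}
 &\leq2\sqrt{\kappa_k}\,(\|u_k\|_{L_2}+\|v_k\|_{L_2}),\\
 \|T(u_k,v_k)\|_{L_2}&\leq C\sqrt{\kappa_{k-1}}\,(\sqrt{\delta_k}/B+K^{-1/2}),
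 \qquad k\geq1 .
\end{align*}
Also $\|T(u_0,v_0)\|_2\leq\sqrt K$. Multiply by Eq.~\eqref{eq:close} and sum
over $k$. Cauchy--Schwarz, Eqs.~\eqref{eq:sums} and~\eqref{eq:orth}, and
$n\leq K$ give $\Sigma_1\leq CB$.

For $\Sigma_2$, we have
\[
 \Sigma_2=2\sqrt K\sum_k\E\langle g_k^*,T(e_I,v_k)\rangle
 \leq4\sqrt{Kh_1}\sum_k\|v_k\|_{L_2}\leq4\sqrt{Kh_1(n+1)}\leq CB .
\]
The first inequality is Lemma~\ref{lem:transport} with $U=W_{\leq k}$ and
$Z=I$, together with Eq.~\eqref{eq:budget}. The last uses $n+1\leq C\Lambda$.

The same argument would lose a factor $\sqrt{n+1}$ in
\[
 \Sigma_3=2\sqrt m\sum_k\E\langle g_k^*,T(u_k,e_J)\rangle .
\]
We use it only for $k=0$, where it bounds the expectation by $2\sqrt{h_2}$. For
$k\geq1$, apply Lemma~\ref{lem:transport} to $g_k^*$ with $U=W_{<k}$ and $Z=J$.
We get a standard Gaussian vector $\bar g$ with
$\|g_k^*-\bar g\|_{L_2}\leq2\sqrt{h_2}$. It is a function of
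$(g_k^*,J,W_{<k})$ and is independent of $(J,W_{<k})$. By Eq.~\eqref{eq:iota},
$\MI(\bar g;W_k|J,W_{<k})\leq\iota_k$. A second use of
Lemma~\ref{lem:transport} gives
\[
 \E\langle\bar g,T(u_k,e_J)\rangle\leq\sqrt{2\iota_k}\,\|u_k\|_{L_2}.
\]
With $\bar u_k:=\E[u_k|g_k^*,J,W_{<k}]$, the remainder satisfies
\[
 \E\langle g_k^*-\bar g,T(u_k,e_J)\rangle
 =\E\langle g_k^*-\bar g,T(\bar u_k,e_J)\rangle
 \leq2\sqrt{h_2}\,\|\bar u_k\|_{L_2}.
\]

To bound $\bar u_k$, condition on $W_{<k}$ and let $\pi$ be the law of
$\theta$. Let $\nu$ be the mixture of the laws of $\theta$ given $W_k$, with
weights given by the law of $W_k$ conditional on $(g_k^*,J)$. The first
component of $\theta_\nu-\theta_\pi$ is $\bar u_k$. By data processing and
Eq.~\eqref{eq:iota}, the overall mean of $\KL(\nu\|\pi)$ is at most $\iota_k$.
Stability and Eq.~\eqref{eq:sums} now give
\[
 \|\bar u_k\|_{L_2}^2\leq\frac{\kappa_{k-1}\iota_k}{B^2}
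 \leq\frac{C\iota_k}{R_{k-1}}\leq\frac{C2^{-k}\iota_k}{h_2}.
\]
Combining these estimates with Eqs.~\eqref{eq:orth} and~\eqref{eq:iota},
\[
 \Sigma_3\leq C\sqrt m\Big(\sqrt{h_2}
 +\sum_{k\geq1}\sqrt{\iota_k}\,(\|u_k\|_{L_2}+2^{-k/2})\Big)
 \leq C\sqrt{mh_2}\leq CB .
\]
Eq.~\eqref{eq:lazy} now gives $\mathcal W\leq CB$.
\end{proof}

\subsection{Proofs of the results}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:latin}]
For standard Gaussian symbols, the expectation bound is case (A) of
Proposition~\ref{prop:main}. By Eq.~\eqref{eq:young}, $\|G\|_{m,K}$ is a
$\sqrt K$-Lipschitz function of $g$. Gaussian concentration gives
\[
 (\E\|G\|_{m,K}^p)^{1/p}\leq C(\mathcal B+\sqrt{pK}),\qquad p\geq1 .
\]
For general symbols, symmetrization and the contraction principle for dominated
tails~\cite[Lemmas~6.3 and~4.6]{lt91} give the same moment bound with a larger
$C$. Markov's inequality with $p=\max\{1,\log(1/\eta)\}$ gives the tail bound.
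\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Case (B) gives the second entry of the minimum. For the first, use case (C) and
put $a=\log(m/K)$. Then $h_1=h_2+a$ and $\log(em)=\log(eK)+a$, while
$K(a+a^2+a^4)\leq Cm$. Hence
\[
 B^2\leq C\big(mh_2+K\log(eK)h_1+K\log^4(eK)\big).
\]
The tail bound follows from Gaussian concentration as above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
One column of $G$ is a standard Gaussian vector. Its $m$ largest entries in
absolute value give $\E\|G\|_{m,K}\geq c\sqrt{m\log(eN/m)}$. This settles the
case $K\leq2$. Otherwise let $l=\min\{\lfloor\log_2K\rfloor,h-1\}\geq1$. For an
$l$-dimensional subspace $H$, the unit vectors $x=y=2^{-l/2}1_H$ satisfy
$y^\top Gx=\langle g,1_H\rangle$. There are at least $2^{l(h-l)}$ such
subspaces, and distinct ones satisfy $\|1_H-1_{H'}\|_2^2\geq2^l$. Sudakov's
minoration~\cite[Theorem~3.18]{lt91} gives
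\[
 \E\|G\|_{m,K}\geq c\sqrt{2^l\,l(h-l)}\geq c\sqrt{K\log(eK)\log(eN/K)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:circ} and~\ref{cor:graph}]
Assume $N\geq2$ and take $\eta=N^{-4}$ in Theorem~\ref{thm:latin}. The term
involving $\eta$ is absorbed, because $\log(eK)\log(eN/K)\geq\log(eN)$. A union
bound over $K$ and $m$ proves Corollary~\ref{cor:circ}(i).

For (ii), apply the theorem to the $m\times N$ matrix $G=R_\Omega C_g$, with
$m'=\max\{K,\lfloor\epsilon m\rfloor\}$ selected rows. It gives
\[
 \|G\|_{m',K}^2\leq C\epsilon m\log(e/\epsilon)+CK\log(eK)\log(eN/K).
\]
The claim follows from
$|\Omega'|\,\delta_K(A_{\Omega'})\leq m\delta_K(A_\Omega)+\epsilon m+\|G\|_{m',K}^2$.

For Corollary~\ref{cor:graph}, we may assume $\Delta\leq N$. In the centered
adjacency matrix, the positions of one color form a bipartite graph of maximum
degree at most $\Delta$. By K\H{o}nig's theorem they split into $\Delta$
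matchings, so the matrix is a sum of $\Delta$ Latin random matrices. Apply
Theorem~\ref{thm:latin} to each of them for all $K\leq m$, and test against
$1_X$ and $1_Y$. The diagonal changes the density by at most $1/m$, which is
absorbed in the bound.
\end{proof}

\end{document}
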